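\documentclass[11pt,fleqn]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{clm}{Claim}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\let\geq\geqslant
\let\leq\leqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Item}[1]{\item[\mbox{\rm (#1)}]}
\newcommand{\Path}[2]{\mathrm{Path}(#1,#2)}
\newcommand{\Cut}[2]{\mathrm{Cut}(#1,#2)}

\begin{document}

\title[The Information Bound for Greedy Optimization]{The Information Bound for Greedy Optimization over Matroids and Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy algorithm minimizes a linear function over the base polytope of a submodular function by sorting the $n$ weights. If the polytope has $N$ vertices, then any algorithm that accesses the weights only by comparing them needs $\log_2 N$ comparisons in the worst case. We show that, for every submodular function known in advance and every $0<\epsilon\leq 1$, a deterministic algorithm finds the optimal vertex with $(1+\epsilon)\log_2 N+O(\epsilon^{-4}n\log\log n)$ comparisons. Only comparisons are counted; the running time is not bounded by a polynomial. So the information bound is asymptotically exact whenever $\log N$ grows faster than $n\log\log n$. For weights drawn from a known distribution, the same upper bound holds in expectation, with the entropy of the optimal vertex in place of $\log_2 N$. We apply the result to simultaneous optimization in several matroids, to the set maxima problem, and to postoptimality.
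\end{abstract}

\maketitle

\section{Introduction}

A function $f:2^E\to\RR$ with $f(\emptyset)=0$ on an $n$-element set $E$ is \emph{submodular} if $f(S\cap T)+f(S\cup T)\leq f(S)+f(T)$ for all $S,T\subseteq E$. Given a weighting $x:E\to\RR$, the greedy algorithm of Edmonds~\cite{edmonds} lists the elements $e_1,\ldots,e_n$ from the lightest to the heaviest, and returns the \emph{greedy vector} $g_x\in\RR^E$ defined by
\[
g_x(e_i):=f(\{e_1,\ldots,e_i\})-f(\{e_1,\ldots,e_{i-1}\})\,.
\]
This vector is a vertex of minimum $x$-weight of the base polytope of $f$. When $f$ is the rank function of a matroid, $g_x$ is the characteristic vector of a minimum weight basis.

Jukna and Seiwert~\cite{JS} showed that the reaction of this basis to deletions, contractions and changes of weights is governed by the \emph{min-max weights} $x[e]=\min_C\max_{u\in C-e}x(u)$, where $C$ ranges over the circuits containing $e$. Each min-max weight is the weight of some element, and the order of the weights tells us which one. So one sorting of $E$ yields both the optimum and its postoptimal analysis. But sorting usually reveals far more than we asked for. We study how many comparisons of weights are actually needed in the following situations.
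\begin{enumerate}
\item We want the greedy vector of a given submodular function.
\item We want this vector, and the weights come from a known distribution.
\item We want optimal bases of several matroids under one weighting.
\item We want an optimal basis of one matroid together with all min-max weights.
\end{enumerate}

Much is known for special functions. If distinct orders give distinct greedy vectors, then Problem~1 is sorting. Here Fredman~\cite{fredman} showed that $\log N+2n$ comparisons suffice when the order is known to be one of $N$ given orders. If $f(S)$ depends only on $|S|$, then Problem~1 is multiple selection, for which Kaligosi, Mehlhorn, Munro and Sanders~\cite{KMMS} reached the information bound up to a factor $1+o(1)$ and an additive term $O(n)$.

Problem~3 for $m$ matroids of rank one is the \emph{set maxima problem} of Graham, Yao and Yao~\cite{GYY}: find a heaviest element in each of $m$ given subsets of $E$. Goddard, Kenyon, King and Schulman~\cite{GKKS} solved it by a randomized algorithm with $O(n\log(2+m/n))$ expected comparisons. Deterministic algorithms beating sorting were long known only for special set systems; see Liberatore~\cite{liberatore} and the discussion in~\cite{pettie}. The recent preprint~\cite{setmax} solves the problem for $n$ sets with $O(n\log\log n)$ deterministic comparisons.

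For graphic matroids, the sensitivity part of Problem~4 was treated by Tarjan~\cite{tarjan} and Pettie~\cite{pettie}. Khanna, Putterman and Song recently proved that $O(n)$ comparisons find a minimum spanning tree of a graph with $n$ edges; their proof is reproduced in~\cite[Section~22.1]{GH}. For an arbitrary submodular function, we are aware of no published bound better than that of sorting.

All four problems turn out to be governed by one parameter, the number
\[
N(f):=\big|\{g_x\colon x \mbox{ is a weighting}\}\big|
\]
of possible answers. A binary decision tree with $N(f)$ leaves has depth at least $\log N(f)$; this is the \emph{information bound}. We show that every submodular function attains it, up to a factor $1+\epsilon$ and an additive term $O(\epsilon^{-4}n\log\log n)$. Theorems~\ref{thm:info}--\ref{thm:postopt} in the next section treat Problems 1--4 in this order.

\section{Results}
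\label{sec:results}

Throughout, $n=|E|\geq 4$, logarithms are binary, and the constants in $O(\cdot)$ are absolute. Ties are broken by a fixed order of $E$, so we assume that all weights are distinct. An \emph{algorithm} is a deterministic decision tree which asks questions ``is $x(u)<x(v)$?'' for $u,v\in E$. The tree may depend on $f$ in any way. Thus, as is usual for the set maxima problem, the function $f$ is known and all computation other than comparisons is free. Our algorithms are explicit, but they do not run in polynomial time.

\paragraph{The information bound}
Let $C(f)$ be the minimum, over all algorithms computing $g_x$, of the worst-case number of comparisons. Our main result is the following.

\begin{thm}[Information bound]\label{thm:info}
For every submodular function $f$ on $n$ elements and every $0<\epsilon\leq 1$,
\[
\log N(f)\leq C(f)\leq (1+\epsilon)\log N(f)+O(\epsilon^{-4}n\log\log n)\,.
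\]
\end{thm}

Letting $\epsilon$ tend to zero slowly enough, we obtain the exact asymptotics for a wide range of functions.

\begin{cor}
If $\log N(f)/(n\log\log n)\to\infty$ along a sequence of submodular functions, then $C(f)=(1+o(1))\log N(f)$.
\end{cor}

\begin{rem}
Comparisons can find the optimal vertex of a polytope in $\RR^E$ only if this vertex depends on the order of the weights alone. The polytopes with this property are the \emph{generalized permutohedra}, and these are exactly the base polytopes of submodular functions; see~\cite{morton,PRW}. So Theorem~\ref{thm:info} covers every polytope over which one can optimize by comparing weights.
\end{rem}

\begin{rem}
Some additive term is necessary: for the uniform matroid of rank one, $N(f)=n$ and $C(f)=n-1$. We do not know whether, for fixed $\epsilon$, the term $O(n)$ suffices for all $f$. When $N(f)=2^{O(n)}$, Theorem~\ref{thm:info} gives only $O(n\log\log n)$. In particular, it does not recover the linear bound for spanning trees.
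\end{rem}

\paragraph{Prior knowledge}
Theorem~\ref{thm:info} is the case of the uniform distribution in the following result, which makes likely answers cheaper than unlikely ones.

\begin{thm}[Entropy bound]\label{thm:entropy}
Let $f$ be submodular, $p$ a probability distribution on its greedy vectors, and $0<\epsilon\leq 1$. There is an algorithm which computes $g_x$ for every weighting $x$, and which uses at most
\[
(1+\epsilon)\log\frac{1}{p(g_x)}+O(\epsilon^{-4}n\log\log n)
\]
comparisons whenever $p(g_x)>0$.
\end{thm}

If $x$ is drawn from a known distribution, with arbitrary dependencies between the weights, we can take $p$ to be the distribution of $g_x$. The expected number of comparisons is then at most $(1+\epsilon)H+O(\epsilon^{-4}n\log\log n)$, where $H$ is the entropy of $g_x$. Every algorithm needs at least $H$ comparisons on average. Note that $H$ is the entropy of the \emph{answer}; the entropy of the order of the weights may be much larger.

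\paragraph{Several matroids}
Sums of rank functions are submodular, so Theorem~\ref{thm:info} can treat any number of matroids at once. These may be, for example, the minors of one matroid that arise in a list of failure scenarios, with the removed elements kept as loops.

\begin{thm}[Several matroids]\label{thm:many}
Let $M_1,\ldots,M_k$ be matroids on $E$, with loops allowed, and let $R$ be the sum of their ranks. Let $N$ be the number of tuples $(B_1,\ldots,B_k)$ that occur as their optimal bases under a common weighting.
\begin{enumerate}
\Item{a} For every $0<\epsilon\leq 1$, all $k$ optimal bases can be found with $(1+\epsilon)\log N+O(\epsilon^{-4}n\log\log n)$ comparisons.
\Item{b} $\log N\leq n\log(1+R/n)+2n$.
\Item{c} If $n\leq m\leq n^2$, then $\log N\geq n\log(m/n)-3n$ holds for some family of at most $m$ matroids of rank one.
\end{enumerate}
\end{thm}

The optimal basis of a rank one matroid consists of its lightest non-loop. Reversing the order of the weights, we obtain the following.

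\begin{cor}[Set maxima]\label{cor:setmax}
For every $0<\epsilon\leq 1$, the maxima of any $m$ given nonempty subsets of $E$ can be found with $(1+\epsilon)n\log(1+m/n)+O(\epsilon^{-4}n\log\log n)$ comparisons. If $m\leq n^2$ and $\log(m/n)/\log\log n\to\infty$, then the hardest systems of at most $m$ sets have comparison complexity $(1+o(1))\,n\log(m/n)$.
\end{cor}

\paragraph{Postoptimality}
The postoptimal analysis fits into the additive term of Theorem~\ref{thm:info}.

\begin{thm}[Postoptimality]\label{thm:postopt}
Each of the following tasks can be solved with $O(n\log\log n)$ comparisons.
\begin{enumerate}
\Item{a} Given a submodular function and its greedy vector $g_x$, find for all $e\in E$ the elements whose weights bound the interval in which $x(e)$ can vary without changing $g_x$.
\Item{b} Given a matroid without loops and coloops, find an optimal basis and, for all $e\in E$, an element of weight $x[e]$.
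\end{enumerate}
\end{thm}

By~\cite[Theorems~1--3]{JS}, the data in (b) give the optimal value after any single deletion, contraction or change of a weight, as well as all tolerances. Part (a) is a set maxima problem, and also follows from~\cite{setmax}, where the application to replacement elements in matroids is noted. What Theorem~\ref{thm:info} adds in (b) is that the optimal basis need not be given.

\paragraph{Organization}
Section~\ref{sec:prelim} collects the tools we need. In Section~\ref{sec:main} we prove the main lemma, which describes one phase of the algorithm. The theorems are derived from it in Sections~\ref{sec:info}--\ref{sec:postopt}.

\section{Preliminaries}
\label{sec:prelim}

Fix a submodular function $f$. We identify weightings that order $E$ in the same way, and write $g(S)=\sum_{e\in S}g(e)$. From the theory of submodular functions we need only Edmonds' inequality~\cite{edmonds}: $g(S)\leq f(S)$ holds for every greedy vector $g$ and every $S\subseteq E$. We also use that an element of a given rank in an $m$-element set can be found with $O(m)$ comparisons~\cite{BFPRT}. By repeated halving, such a set can be split into $K$ consecutive pieces, each of size at most $\lceil m/K\rceil$, with $O(m\log K)$ comparisons.

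\paragraph{Tight sets and exchange digraphs}
Let $g$ be a greedy vector. A set $S$ is \emph{tight} for $g$ if $g(S)=f(S)$. The sets $\emptyset$ and $E$ are tight. If $S$ and $T$ are tight, then
\[
f(S\cap T)+f(S\cup T)\leq f(S)+f(T)=g(S\cap T)+g(S\cup T)\,,
\]
so $S\cap T$ and $S\cup T$ are tight as well. Hence every element $v$ lies in a smallest tight set $T(v)$. The \emph{exchange digraph} $D_g$ has vertex set $E$, and has an arc $u\to v$ whenever $u\in T(v)-v$. This is the partial order that Bixby, Cunningham and Topkis~\cite{BCT} associate with $g$. The next two propositions are standard, and we include their short proofs.

\begin{prop}\label{prop:arcs}
Let $g$ be a greedy vector.
\begin{enumerate}
\Item{a} A set is tight for $g$ if and only if no arc of $D_g$ enters it.
\Item{b} $g_x=g$ if and only if $x(u)<x(v)$ for all arcs $u\to v$ of $D_g$.
\end{enumerate}
\end{prop}

\begin{proof}
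No arc enters $S$ exactly when $S$ is the union of the sets $T(v)$ with $v\in S$. This gives (a). The equality $g_x=g$ holds exactly when all initial segments of the order given by $x$ are tight for $g$. So (b) follows from (a).
\end{proof}

\begin{ex}\label{ex:matroid}
Let $f$ be the rank function of a matroid, and $g$ the characteristic vector of a basis $B$. Then $T(v)=\{v\}$ for $v\in B$, and $T(v)$ is the fundamental circuit of $v$ for $v\notin B$. In the notation of~\cite{JS}, the in-neighbors of $e\notin B$ form the set $\Path{e}{B}$, and the out-neighbors of $e\in B$ form the set $\Cut{e}{B}$.
\end{ex}

\paragraph{Decompositions}
Connectivity and components of digraphs are always meant in the weak sense, and $D[S]$ denotes the subgraph induced by $S$. An ordered partition of the vertices of $D$ is \emph{forward} if every arc stays within a part or leads to a later part. It is a \emph{decomposition} of $D$ if, in addition, every part induces a connected subgraph.

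Our algorithm does not know the digraph $D_{g_x}$, but it will know the components of certain induced subgraphs.

\begin{prop}\label{prop:comp}
Let $g$ and $g'$ be greedy vectors, and let $S$ be a part of an ordered partition which is forward for both $D_g$ and $D_{g'}$. Then $D_g[S]$ and $D_{g'}[S]$ have the same components.
\end{prop}

\begin{proof}
Let $U$ be the union of the parts preceding $S$. The sets $U$ and $U\cup S$ are tight for $g$. So, for every partition $S=Y\cup Z$,
\[
f(U\cup Y)+f(U\cup Z)\geq g(U\cup Y)+g(U\cup Z)=f(U)+f(U\cup S)\,.
\]
Equality holds exactly when $U\cup Y$ and $U\cup Z$ are both tight, that is, when $D_g$ has no arc between $Y$ and $Z$. Whether equality holds depends only on $f$.
\end{proof}

Suppose that we have a decomposition of $D_{g_x}$, and have split one of its parts $S$ into pieces so that all elements of each piece are lighter than all elements of the next. To \emph{cut} $S$ means to replace it by these pieces, and then to replace every piece by its components, listed in some fixed order. By Proposition~\ref{prop:arcs}(b), the result is again a decomposition of $D_{g_x}$. By Proposition~\ref{prop:comp}, it depends only on the old decomposition and on the pieces. So it costs no further comparisons.

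Decompositions correspond to the faces of the base polytope that contain the given vertex~\cite{PRW}. It is crucial for us that there are few of them. The proof adapts Fredman's way of counting the possible answers to a set maxima problem, reported in~\cite{GYY}.

\begin{prop}\label{prop:count}
Let $D$ be a digraph on $m$ vertices. Consider the sequences $\Pi_0,\ldots,\Pi_d$ of decompositions of $D$ in which each member refines the previous one. If the order of the parts is ignored, then there are at most $(3d+6)^{2m}$ such sequences.
\end{prop}

\begin{proof}
A \emph{forest of} a decomposition is a set $F$ of arcs consisting of one spanning tree of every part. Let $\delta_F(v)$ be the indegree minus the outdegree of $v$ in $F$. We first show that $\delta_F$ determines the parts.

Let $F$ and $F'$ be forests of $\Pi$ and $\Pi'$ with $\delta_F=\delta_{F'}$, and let $\phi(v)$ be the index of the part of $\Pi$ containing $v$. Then
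\[
\sum_{(u\to v)\in F'}\big(\phi(v)-\phi(u)\big)=\sum_v\delta_{F'}(v)\phi(v)=\sum_{(u\to v)\in F}\big(\phi(v)-\phi(u)\big)=0\,.
\]
Since $\Pi$ is forward, all terms of the first sum are nonnegative, and hence are zero. Thus $\Pi'$ refines $\Pi$. By symmetry, they have the same parts.

Given a sequence $\Pi_0,\ldots,\Pi_d$, choose a forest $F_d$ of $\Pi_d$, extend it to a forest $F_{d-1}$ of $\Pi_{d-1}$, and so on. Put $F_{d+1}=\emptyset$. The sequence is determined by the indegrees and outdegrees of all vertices in the $d+1$ sets $F_j\setminus F_{j+1}$. The indegrees are $(d+1)m$ nonnegative integers with sum at most $m$. They can be chosen in at most $\binom{(d+2)m}{m}\leq(3d+6)^m$ ways, and so can the outdegrees.
\end{proof}

\paragraph{Pivots and probes}
Suppose that we know the relative order of $k\geq 0$ elements, called \emph{pivots}. They define $k+1$ \emph{gaps}: an element lies in gap $i$ if exactly $i$ pivots are strictly lighter than it. So every pivot separates two consecutive gaps, and itself lies in the lower one. A \emph{range} is a nonempty set of consecutive gaps. A range $Z$ \emph{decides} a range $I$ if $Z\subseteq I$ or $Z\cap I=\emptyset$.

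\begin{prop}\label{prop:probe}
Let $e$ be an element and $\lambda\geq 0$ an integer. Let finitely many ranges be given, with nonnegative masses of total $\Phi$. With at most $\lambda+1$ comparisons we can find a range $Z$ containing the gap of $e$ such that the given ranges not decided by $Z$ have total mass at most $2^{-\lambda}\Phi$.
\end{prop}

\begin{proof}
Let each given range put its mass on each of the at most two pivots that bound it. Call a pivot \emph{inner} if it separates two gaps of the current range $Z$. Initially, $Z$ consists of all gaps, and the inner pivots carry mass at most $2\Phi$. As long as this mass is positive, compare $e$ with a weighted median of the inner pivots, and shrink $Z$ accordingly. Each comparison at least halves the mass on the inner pivots. Stop after $\lambda+1$ comparisons at the latest. Every range not decided by $Z$ is bounded by an inner pivot.
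\end{proof}

We call this procedure a \emph{probe} of $e$. It is a truncated form of the weighted search used by Fredman~\cite{fredman}.

\section{Main lemma}
\label{sec:main}

Fix an integer $\lambda\geq 10$, and a distribution $p$ giving positive probability to every greedy vector. We use the parameters
\[
b:=\lceil\log n\rceil\,,\qquad s:=2\lambda b\,,\qquad L:=\lambda+\lceil\log\log n\rceil\,,\qquad \rho:=\frac{\lambda+1}{\lambda-5}\,.
\]
Note that $\rho<3$ and $\log s=O(L)$. A set is \emph{large} if it has at least $s$ elements, and \emph{small} otherwise. For a set $X$ of weightings, let $P(X)$ be the probability of the set $\{g_y\colon y\in X\}$.

At any moment, a weighting is \emph{consistent} if it agrees with all answers received so far. A \emph{state} consists of the set $X$ of consistent weightings, and an ordered partition of $E$ into singletons and large parts which is a decomposition of $D_{g_y}$ for every $y\in X$. The elements of the large parts are \emph{active}.

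\begin{lem}[Main lemma]\label{lem:main}
From any state with consistent weightings $X$ and with $m>0$ active elements, an algorithm can reach a state with consistent weightings $X'\subseteq X$ and with $m'\leq m$ active elements such that one of the following holds, where $\Delta:=\log(P(X)/P(X'))$.
\begin{enumerate}
\Item{a} $m'\leq\big(1-\frac{1}{6\lambda^2}\big)m$, and at most $\rho\Delta+O(\lambda mL)$ comparisons are used.
\Item{b} $\Delta\geq(\lambda-5)mL$, and at most $\rho\Delta+O(mL)$ comparisons are used.
\end{enumerate}
\end{lem}

The plan is to cut the large parts at pivots until many elements lie in small parts. Once the pivots are given, Proposition~\ref{prop:count} lets us do this at almost exactly the price of the information gained (Step~2). The difficulty is to find good pivots, since computing medians on all levels would be as expensive as sorting. Step~1 finds pivots that are good for all weightings outside a set of tiny probability. If the actual weighting lies in this set, then we have learned enough to pay for Step~1.

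For the rest of this section, let $A$ be the set of the $m$ active elements of the given state, and put
\[
\Lambda:=(\lambda-5)mL\,.
\]

\paragraph{Cells and profiles}
We first say where the pivots should lie. Let $y\in X$. A \emph{segment} is a nonempty subset of $A$ which is consecutive when $A$ is ordered by $y$. An element of a segment $J$ is \emph{loose in} $J$ if its component in $D_{g_y}[J]$ is small. The segment is \emph{firm} if at most $|J|/\lambda$ of its elements are loose in it. Every firm segment is large. The segment $A$ is firm, because it is a union of large connected parts.

Starting with $A$, split a firm segment $J$ into two halves of sizes $\lfloor|J|/2\rfloor$ and $\lceil|J|/2\rceil$. If both halves are firm, continue with each of them. Otherwise, stop and call $J$ a \emph{cell} of $y$. The cells partition $A$, and all of them are firm. For every cell $J$, fix a half $J^*$ which is not firm. Then
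\begin{equation}\label{eq:loose}
\mbox{at least $|J|/(3\lambda)$ elements of $J^*$ are loose in $J^*$.}
\end{equation}
The \emph{profile} of $y$ consists of the sizes of the cells, in their order, and of the partial map which sends every element that is not loose in its cell to the index of this cell.

\begin{clm}\label{clm:profiles}
For every greedy vector $g$, the weightings $y\in X$ with $g_y=g$ have at most $2^{8m}$ distinct profiles.
\end{clm}

\begin{proof}
There are at most $2^m$ sequences of sizes. By Proposition~\ref{prop:arcs}(b), the components of the digraphs $D_g[J]$, over all cells $J$, form a decomposition of $D_g[A]$. By Proposition~\ref{prop:count} with $d=0$, its parts can be chosen in at most $36^m\leq 2^{6m}$ ways. It remains to name the cell of each large component, which can be done in at most $m^{m/s}\leq 2^m$ ways.
\end{proof}

\paragraph{Step 1: choosing the pivots}
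Given a set of pivots in $A$, call a cell \emph{hit} if it contains a pivot. Call a weighting \emph{missed} if its hit cells contain fewer than $m/\lambda$ elements in total.

\begin{clm}\label{clm:pivots}
With at most $\rho\Lambda+O(m)$ comparisons we can find fewer than $m$ pivots in $A$, together with their order, such that the set $M$ of weightings that are then consistent and missed satisfies $P(M)\leq 2^{-\Lambda}P(X)$.
\end{clm}

The proof uses multiplicative penalties, in the manner of Littlestone and Warmuth~\cite{LW}.

\begin{proof}
We start with no pivots, and hence with one gap. Every gap has a \emph{pool}, a set of elements known to lie in this gap. The first pool is empty. Elements are put into pools one at a time, and are then called \emph{placed}. When a pool reaches $2b$ elements, we make its $b$th lightest element a new pivot, and split the pool into two pools of $b$ elements. This costs $O(b)$ comparisons, and the position of the new pivot among the old ones is known. After the first split, every pool has at least $b$ elements. So fewer than $m/b$ pivots are created, at a total cost of $O(m)$.

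The \emph{hypothesis} of a consistent weighting $y$ consists of $g_y$, the profile of $y$, and the ranks of the current pivots in $A$ under $y$. We keep the set of hypotheses of all consistent weightings, and give each hypothesis a mass. Initially, a hypothesis with greedy vector $g$ has mass $p(g)$. By Claim~\ref{clm:profiles}, the total mass is then at most $2^{8m}P(X)$. When a pivot is created, each hypothesis is replaced by its at most $m$ extensions, and each of them inherits the full mass. All these replacements together multiply the total mass by at most $m^{m/b}\leq 2^m$.

A hypothesis \emph{predicts} an element $e\in A$ if $e$ is not placed and, according to this hypothesis, $e$ is not loose in its cell and this cell is not hit. Such a cell lies within one gap, which the hypothesis determines. We call this gap the \emph{prediction}. It is the gap of $e$ under every weighting with this hypothesis.

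We perform $L$ rounds. In a round, every element $e\in A$ gets one \emph{turn}, as follows.
\begin{enumerate}
\Item{i} Probe $e$, using the predictions for $e$ as ranges, with the masses of their hypotheses. Let $Z$ be the resulting range.
\Item{ii} \emph{Penalize} every hypothesis that does not predict $e$ or whose prediction equals $Z$, by multiplying its mass by $2^{-\lambda}$.
\Item{iii} If $Z$ is a single gap and $e$ is not placed, put $e$ into the pool of this gap.
\end{enumerate}
The number of comparisons is at most $(\lambda+1)mL+O(m)=\rho\Lambda+O(m)$.

Let $\Phi$ be the total mass before a turn. Hypotheses whose prediction is outside $Z$ disappear, because their weightings are no longer consistent. Those whose prediction is not decided by $Z$ have mass at most $2^{-\lambda}\Phi$. All others are penalized. So, apart from the replacements, each turn multiplies the total mass by at most $2^{1-\lambda}$. At the end, the total mass is at most
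\[
2^{9m-(\lambda-1)mL}P(X)\,.
\]

Now let $y\in M$. If the hypothesis of $y$ is penalized in a turn of $e$, then at the end of Step~1 the element $e$ is of one of three kinds.
\begin{itemize}
\item It is loose in its cell. There are at most $m/\lambda$ such elements, since cells are firm.
\item It lies in a hit cell. There are fewer than $m/\lambda$ such elements, since $y$ is missed.
\item It is placed and lies in a cell $J$ that is not hit. All placed elements of $J$ belong to one pool, so there are fewer than $2b=s/\lambda\leq|J|/\lambda$ of them. This gives at most $m/\lambda$ elements in total.
\end{itemize}
Thus the hypothesis of $y$ is penalized at most $3m/\lambda$ times per round, and its final mass is at least $2^{-3mL}p(g_y)$. Distinct greedy vectors belong to distinct hypotheses. Since $L\geq 9$, we obtain
\[
P(M)\leq 2^{9m-(\lambda-4)mL}P(X)\leq 2^{-\Lambda}P(X)\,.\qedhere
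\]
\end{proof}

\paragraph{Step 2: the descent}
Arrange the gaps as the leaves of a balanced binary search tree whose inner nodes are labeled by the pivots. The tree has depth at most $b$. We identify every node with the range of the leaves below it.

The \emph{descent} is the following process. All large parts start at the root. A large part at an inner node is split into the elements that are heavier than the pivot of this node and those that are not. The part is cut accordingly, and each resulting part moves to the corresponding child. A part stops when it is small or has reached a leaf. The process runs level by level, and asks its questions ``is $e$ heavier than this pivot?'' in some fixed order.

Let $\tau_y(e)$ be the node at which the element $e\in A$ stops under the weighting $y$. We call the map $\tau_y$ the \emph{outcome} of $y$. It determines the answers to all questions, and hence the whole run of the descent.

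\begin{clm}\label{clm:outcomes}
For every greedy vector $g$, the consistent weightings $y$ with $g_y=g$ have at most $2^{O(m\log\log n)}$ distinct outcomes.
\end{clm}

\begin{proof}
The partitions of $A$ after $0,1,\ldots,b$ levels are decompositions of $D_g[A]$, each refining the previous one. By Proposition~\ref{prop:count}, their parts can be chosen in at most $(3b+6)^{2m}$ ways. Given these parts, the outcome is determined by one bit for every part produced by a cut, telling to which child it moves. At most $bm/s\leq m$ of these parts are large. At most $m$ of them are small, because small parts stop. So $2m$ bits suffice.
\end{proof}

Carried out literally, the descent may use about $m\log m$ comparisons. We now infer most of their answers. Let $X_1$ be the set of weightings that are consistent after Step~1. Give every greedy vector the mass
\[
q(g):=\begin{cases}2^{\Lambda}p(g) & \mbox{if $g=g_y$ for some $y\in M$,}\\ p(g) & \mbox{otherwise,}\end{cases}
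\]
and let $Q(Y)$ be the total mass of the set $\{g_y\colon y\in Y\}$. By Claim~\ref{clm:pivots},
\begin{equation}\label{eq:Q}
Q(X_1)\leq P(X)+2^{\Lambda}P(M)\leq 2P(X)\,.
\end{equation}

\begin{clm}\label{clm:descent}
The outcome can be determined with at most $\rho\log(Q(X_1)/Q(X_2))+O(mL)$ comparisons, where $X_2$ is the set of weightings that are consistent afterwards.
\end{clm}

\begin{proof}
For an outcome $\tau$, put $w(\tau):=Q(\{y\in X_1\colon\tau_y=\tau\})$. By Claim~\ref{clm:outcomes},
\[
\sum_\tau w(\tau)\leq 2^{O(m\log\log n)}Q(X_1)\,.
\]
For every $e\in A$, we keep a range $R(e)$ known to contain the gap of $e$. Initially it consists of all gaps. Call $e$ \emph{open} for $\tau$ if $R(e)\not\subseteq\tau(e)$, and let $\omega(\tau)$ be the number of elements open for $\tau$. An outcome is \emph{alive} if it is the outcome of a consistent weighting. Give every alive outcome the mass $w(\tau)2^{\lambda\omega(\tau)}$, and let $\Phi$ be the total mass. Initially, $\Phi\leq 2^{O(mL)}Q(X_1)$.

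We follow the descent as long as its questions can be answered from the ranges. Suppose that the next question, about an element $e$ and a pivot $z$, cannot be answered in this way. Then $R(e)$ has gaps on both sides of $z$. Under every consistent weighting, the descent has run in the same way so far, and so asks this same question. Hence, for every alive $\tau$, the range $\tau(e)$ lies on one side of $z$. Thus $e$ is open for \emph{all} alive outcomes.

Probe $e$, using the ranges $\tau(e)$ of the alive outcomes with their masses. Replace $R(e)$ by its intersection with the resulting range $Z$. If $Z\cap\tau(e)=\emptyset$, then $\tau$ is no longer alive. If $Z\subseteq\tau(e)$, then $e$ is no longer open for $\tau$, and the mass of $\tau$ is multiplied by $2^{-\lambda}$. The remaining outcomes have mass at most $2^{-\lambda}\Phi$. So at most $\lambda+1$ comparisons multiply $\Phi$ by at most $2^{1-\lambda}$. We then return to the same question.

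The actual outcome $\tau_x$ stays alive, so $\Phi\geq w(\tau_x)>0$ throughout, and the descent is eventually completed. At this point, all weightings in $X_2$ have the outcome $\tau_x$, and hence $w(\tau_x)\geq Q(X_2)$. Therefore the number of comparisons is at most
\[
\frac{\lambda+1}{\lambda-1}\left(\log\frac{Q(X_1)}{Q(X_2)}+O(mL)\right).\qedhere
\]
\end{proof}

\paragraph{Step 3: cutting inside the gaps}
After the descent, every large part lies within one gap. Put $K:=48\lambda^2$. Split each large part $S$ into at most $K$ consecutive pieces of size at most $\lceil|S|/K\rceil$, and cut it accordingly. This costs $O(m\log K)=O(mL)$ comparisons.

\begin{clm}\label{clm:progress}
If some weighting that is now consistent is not missed, then at least $m/(6\lambda^2)$ elements of $A$ now lie in small parts.
\end{clm}

\begin{proof}
Let $y$ be such a weighting. Call an element \emph{good} if it lies in the half $J^*$ of a hit cell $J$ of $y$, and is loose in $J^*$. By~\eqref{eq:loose}, there are at least $m/(3\lambda^2)$ good elements.

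Call a piece \emph{mixed} if, for some hit cell $J$, it intersects $J^*$ but is not contained in $J^*$. Consider a part $S$ that was split in Step~3. A hit cell intersecting the gap of $S$ must contain one of the at most two pivots bounding this gap. So at most two hit cells intersect $S$. Their halves $J^*$ have at most four ends in total, and each end is crossed by at most one piece of $S$. Hence at most four pieces of $S$ are mixed. A mixed piece has at least two elements, so $|S|>K$ and the piece has at most $2|S|/K$ elements. Altogether, the mixed pieces contain at most $8m/K=m/(6\lambda^2)$ elements.

Let $e\in J^*$ be a good element outside the mixed pieces. Either $e$ was in a small part already after the descent, or its piece is contained in $J^*$. In the latter case, its new part is a connected subset of $J^*$ in $D_{g_y}$. This part is small, because $e$ is loose in $J^*$.
\end{proof}

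\begin{proof}[Proof of Lemma~\ref{lem:main}]
Perform Steps 1--3. Then sort every small part inside $A$, and cut it into singletons. This last operation costs $O(m\log s)=O(mL)$ comparisons. We have reached a state with $m'\leq m$ active elements; let $X'\subseteq X_2$ be its set of consistent weightings. By Claims~\ref{clm:pivots} and~\ref{clm:descent} and by~\eqref{eq:Q}, the total number of comparisons is at most
\begin{equation}\label{eq:cost}
\rho\Lambda+\rho\log\frac{P(X)}{Q(X')}+O(mL)\,.
\end{equation}

Suppose first that $X'\not\subseteq M$. Claim~\ref{clm:progress} gives $m'\leq(1-1/(6\lambda^2))m$. Since $Q(X')\geq P(X')$, the bound~\eqref{eq:cost} is at most $\rho\Delta+O(\lambda mL)$. So (a) holds.

Now suppose that $X'\subseteq M$. Claim~\ref{clm:pivots} gives $\Delta\geq\Lambda$. Moreover, $Q(X')=2^{\Lambda}P(X')$, and~\eqref{eq:cost} becomes $\rho\Lambda+\rho(\Delta-\Lambda)+O(mL)=\rho\Delta+O(mL)$. So (b) holds.
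\end{proof}

\section{Proof of Theorems~\ref{thm:info} and~\ref{thm:entropy}}
\label{sec:info}

We start with Theorem~\ref{thm:entropy}. Replacing $p$ by its average with the uniform distribution increases $\log(1/p(g_x))$ by at most one. So we may assume that all greedy vectors have positive probability. Let $\lambda\geq 10$ be an integer, to be chosen below.

By Proposition~\ref{prop:comp}, applied to the partition with the single part $E$, all exchange digraphs have the same components. List them in any order, sort the small ones, and cut these into singletons. This gives a first state at the cost of $O(nL)$ comparisons. Now apply Lemma~\ref{lem:main} as long as there are active elements. Let $m_i$ and $\Delta_i$ be the values of $m$ and $\Delta$ in the $i$th phase. The actual weighting $x$ is always consistent, so
\[
\sum_i\Delta_i\leq\log\frac{1}{p(g_x)}\,.
\]
A phase of type (a) decreases the number of active elements, and a phase of type (b) has $\Delta_i\geq 1$. Hence the process stops. It then holds a decomposition of $D_{g_x}$ into singletons. By Proposition~\ref{prop:arcs}(a), all initial segments of this list of elements are tight for $g_x$, and this determines $g_x$.

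In the phases of type (a), the numbers $m_i$ decrease geometrically, and sum up to at most $6\lambda^2n$. In a phase of type (b), the term $O(m_iL)$ is $O(\Delta_i/\lambda)$. Since $\rho=1+O(1/\lambda)$, the total number of comparisons is at most
\[
\big(1+O(1/\lambda)\big)\log\frac{1}{p(g_x)}+O\big(\lambda^3n(\lambda+\log\log n)\big)\,.
\]
Taking $\lambda=\lceil c/\epsilon\rceil$ for a sufficiently large absolute constant $c$ proves Theorem~\ref{thm:entropy}.

The upper bound in Theorem~\ref{thm:info} follows by taking $p$ uniform. The lower bound holds because every greedy vector must appear at some leaf of the decision tree. \qed

\section{Proof of Theorem~\ref{thm:many}}
\label{sec:many}

Let $f=r_1+\cdots+r_k$ be the sum of the rank functions. Then $g_x$ is the sum of the characteristic vectors of the optimal bases $B_1,\ldots,B_k$.

(a) By Theorem~\ref{thm:info}, it is enough to show that $g_x$ determines these bases, so that $N=N(f)$. Let $y$ be a weighting with $g_y=g_x$. Every initial segment $S$ of the order given by $y$ satisfies
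\[
\sum_i|B_i\cap S|=g_x(S)=g_y(S)=\sum_i r_i(S)\,.
\]
Since $|B_i\cap S|\leq r_i(S)$, equality holds for each $i$. So $B_i$ is also the greedy basis of $M_i$ under~$y$.

(b) The vector $g_x$ has $n$ nonnegative integer entries with sum $R$. Hence $N\leq\binom{n+R}{n}\leq(3(1+R/n))^n$.

(c) Put $t:=\lfloor m/n\rfloor$, so that $m/(2n)\leq t\leq n$. Partition $E$ into groups of sizes $t_j$ with $t\leq t_j<2t$. For every pair of elements in the same group, take the rank one matroid whose non-loops are these two elements. There are at most $nt\leq m$ such pairs. The optimal bases determine the order within each group, and all orders occur. Therefore $N=\prod_j t_j!\geq(t/3)^n\geq(m/(6n))^n$. \qed

\section{Proof of Theorem~\ref{thm:postopt}}
\label{sec:postopt}

(a) The vector $g=g_x$ determines the digraph $D_g$. Change the weight of one element $e$. By Proposition~\ref{prop:arcs}(b), the greedy vector remains $g$ if and only if $e$ remains heavier than all its in-neighbors and lighter than all its out-neighbors. So the interval is bounded by the weights of the heaviest in-neighbor and of the lightest out-neighbor of $e$. It is unbounded on a side where no neighbor exists. Finding these neighbors for all $e$ amounts to two set maxima problems with at most $n$ sets each, one of them for the reversed order. By Corollary~\ref{cor:setmax}, $O(n\log\log n)$ comparisons suffice.

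(b) A matroid has at most $2^n$ bases. So Theorem~\ref{thm:info} with $\epsilon=1$ finds an optimal basis $B$ with $O(n\log\log n)$ comparisons. By the main lemma of Jukna and Seiwert~\cite[Lemma~1]{JS}, $x[e]$ is the maximum weight in $\Path{e}{B}$ if $e\notin B$, and the minimum weight in $\Cut{e}{B}$ if $e\in B$. By Example~\ref{ex:matroid}, elements attaining these weights are found in part~(a). \qed

\end{document}
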